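# Optimal change-point recovery by the fused estimator of a varying Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Bars, Humbert, Kalogeratos and Vayatis estimate a piece-wise constant Ising model with $p$ nodes and $n$ timestamps by a convex program, TVI-FL. They locate jumps of size $\xi$ to within slightly more than $p\log n/\xi^2$ timestamps, provided the program returns the true number of changes. We show that this proviso is exponentially unlikely under their tuning, and we give an unconditional theorem. After retuning, a pruning rule that reads only the fitted path recovers the number of changes and the graphs. The retained jumps have the minimax error $O_P(\xi^{-2})$, with no factor of $p$ or $\log n$, and for small jumps they have the limit law of likelihood estimation with known parameters. With one more penalty term, the results allow $p$ to be much larger than $n$. They hold at every fixed temperature, without eigenvalue or incoherence assumptions.

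## 1. Introduction

An Ising model describes binary variables through a weighted graph, which can be learned by one penalized logistic regression per node (Ravikumar et al., 2010). When the graph changes over time, a fused penalty can tie consecutive regressions together. Tesla (Ahmed & Xing, 2009) fuses in $\ell_1$-norm, and TVI-FL (Le Bars et al., 2020) fuses in $\ell_2$-norm. The guarantee for TVI-FL, like those of Harchaoui & Lévy-Leduc (2010) and Kolar & Xing (2012), assumes that the number of fitted changes is correct, or at least bounded.

More is known about fused estimators of a directly observed signal. They can produce spurious jumps far from any change (Rojas & Wahlberg, 2014), but filtering gives an error of order $\log n\log\log n/\xi^2$ (Lin et al., 2017) or $\log n/\xi^2$ (Zhang, 2019). Zhang & Chatterjee (2023) obtain scalar pointwise bounds with only iterated logarithms, and limit theory for total variation denoising is the subject of two recent preprints (arXiv:2612.47023, 2612.50448). We claim nothing new for scalar signals. For vector signals, the pointwise bound of Zhang (2019) is informative only at distances beyond $(p+\log n)/\xi^2$ from a change.

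For Markov random fields, Roy et al. (2017) treat a single change by profile pseudo-likelihood. Their error carries $\log(pn)$ and a polynomial in the number of edges, and they leave the removal of $\log n$ open. Logarithm-free rates and limit laws are known for Gaussian graphical models (Kaul et al., 2020) and linear regression (Xu et al., 2024), where they come from a separate refitting stage.

**Contribution.** We show that the jumps of the fused estimator are already optimally placed, without refitting.

- In the setting of Le Bars et al., pruned TVI-FL finds the true number of changes and locates each within $O_P(\xi_j^{-2})$ (Corollary 1).
- For graphs of degree $d$ and changes at least $\Delta$ apart, it counts correctly once $\Delta\xi^2\gtrsim\sqrt{pd}\log(np)$. Adding the Tesla penalty lowers this to $d\log(np)$ for jumps of comparable size (Theorem 1).
- Under a polynomially stronger condition, the error has an exponential tail on the scale $\xi_j^{-2}$ and an explicit limit law (Theorem 2).

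To our knowledge, this is the first dimension-free localization rate, and the first limit law, for the jumps of a vector-valued fused regression.

**Organization.** Section 2 sets up the model and Section 3 the estimator. Section 4 states the results, including lower bounds. Complete proofs are in the Appendix.

## 2. The time-varying Ising model

We observe independent vectors $X^{(1)},\dots,X^{(n)}\in\{-1,1\}^p$, $p\ge2$, with
$$\mathbb P(X^{(i)}=x)\propto\exp\Big\{\sum_{a<b}\Omega^{(i)}_{ab}x_ax_b\Big\}.$$
The matrices $\Omega^{(i)}$ are symmetric with zero diagonal. They are constant on each interval $[T_j,T_{j+1})$, where $1=T_0<T_1<\dots<T_{D+1}=n+1$. The change-points are $T_1,\dots,T_D$, and $\Delta=\min_{0\le j\le D}(T_{j+1}-T_j)$.

Fix a node $a$. Let $y_i=X^{(i)}_a$, let $x_i$ collect the other coordinates of $X^{(i)}$, and let $\omega_i\in\mathbb R^{p-1}$ be column $a$ of $\Omega^{(i)}$ without its diagonal entry. Then $\mathbb E[y_i\mid x_i]=\tanh(x_i^\top\omega_i)$. The jumps at this node are
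$$\delta_j=\omega_{T_j}-\omega_{T_j-1},\qquad \xi_j=\|\delta_j\|_2,$$
with extreme values $\xi_{\min}$ and $\xi_{\max}$. Some $\xi_j$ may vanish, and nothing is required of the jumps at other nodes.

## 3. Learning Methodology

### 3.1 Optimization program

With $\ell_i(b)=\log(2\cosh x_i^\top b)-y_ix_i^\top b$, let $\hat\beta$ be any minimizer of
$$\sum_{i=1}^n\ell_i(\beta_i)+\lambda_1\sum_{k=2}^nN(\beta_k-\beta_{k-1})+\lambda_2\sum_{i=1}^n\|\beta_i\|_1.\tag{1}$$

**Penalty term.** Let $d\in\{1,\dots,p\}$ bound the degrees. We consider two norms, each with an effective dimension $s$.

- *Plain:* $N(v)=\|v\|_2$ and $s=p$. This is exactly TVI-FL.
- *Mixed:* $N(v)=\|v\|_2+\|v\|_1/\sqrt d$ and $s=d$.

In both cases $\|v\|_2\le N(v)$, $\|v\|_1\le\sqrt s\,N(v)$ and $N(\delta_j)\le3\xi_j$.

### 3.2 Change-point detection and structure estimation

Write $v_k=\hat\beta_k-\hat\beta_{k-1}$. Le Bars et al. report $\widehat{\mathcal D}=\{k:v_k\ne0\}$. We keep a subset $\widetilde{\mathcal D}$, determined by an integer $W$ and a threshold $\tau$.

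1. Flag $i\in(W,n-W]$ if $\|\hat\beta_{i+W}-\hat\beta_{i-W}\|_2>\tau$. Split the flagged times into groups at every gap longer than $4W$.
2. To a group with first element $i$, attach the window $[l,r]=[i-3W,i+3W]\cap[1,n]$.
3. Keep the *median jump* of the window, the first $k$ such that $\sum_{l<k'\le k}\|v_{k'}\|_2\ge\frac12\sum_{l<k'\le r}\|v_{k'}\|_2$.

The neighborhoods of $a$ before and after the change are estimated by the coordinates of $\hat\beta_l$ and $\hat\beta_r$ that exceed $\tau/2$ in absolute value. The flagging rule is that of Zhang (2019). The median is what gives the optimal rate.

## 4. Theoretical analysis

### 4.1 Technical assumptions

Fix $\alpha\in(0,1)$ and put
$$L=\log\frac{np}{\alpha},\qquad\varepsilon=\sqrt d\,\lambda_2,\qquad w=\frac{\lambda_1}{\varepsilon},\qquad\kappa=\frac{2^{16}\sqrt s\,L}{\lambda_1\lambda_2}.$$
Here $\varepsilon$ will be the accuracy of the path and $w$ its resolution in time, while $\kappa$ compares the noise with the penalty.

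**(H1)** *Every column of every $\Omega^{(i)}$ has at most $d$ non-zero entries and $\ell_1$-norm at most $M$.*

**(H2)** *$\kappa\le1$, $\varepsilon\le c_0$ and $\tau\ge C_0\varepsilon$.*

**(H3)** *$w\le W\le\Delta/10$. For the mixed norm, also $W\ge10w\log(\xi_{\max}/\varepsilon)$.*

Unless stated otherwise, constants $c,C,c_0,C_0,\dots$ are positive and depend only on $M$, which is arbitrary. Unnumbered ones may change from line to line. We take $c_0\le\min(1,1/M)$. Then $w\varepsilon^2=\lambda_1\varepsilon\ge1$ and $w\ge4$.

For fixed $p$, (H1) with $d=p$ is the boundedness assumption (A2) of Le Bars et al. Their theorem concerns fixed $p$, since its proof uses a curvature constant that degenerates as $p$ grows. We need neither their eigenvalue assumption (A1) nor their proportional spacing (A3).

### 4.2 Main results

Let $h_i=\hat\beta_i-\omega_i$. For deterministic $b$, let $R_i(b)=\mathbb E[\ell_i(\omega_i+b)-\ell_i(\omega_i)]\ge0$. For an interval $J=[l,r]$, put
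$$V_J(\beta)=\sum_{l<k\le r}N(\beta_k-\beta_{k-1}),\qquad B_J=N(h_l)\mathbf 1_{l>1}+N(h_r)\mathbf 1_{r<n}.$$

**Lemma 1 (Local optimality).** *Under (H1–H3) there is an event $\mathcal A$ of probability at least $1-\alpha/p$ on which every interval $J$ satisfies*
$$\sum_{i\in J}\Big\{\tfrac12R_i(h_i)+\tfrac34\varepsilon N(h_i)\Big\}+\lambda_1\Big\{V_J(\hat\beta)-V_J(\omega)-\tfrac\kappa4V_J(h)\Big\}\le\tfrac54\lambda_1B_J+C\varepsilon^2(|J|+w).$$

**Theorem 1 (Number of change-points and structure).** *Assume (H1–H3). On $\mathcal A$:*

1. *$N(\hat\beta_i-\omega_i)\le C_0\varepsilon/2$ for every $i$ at distance at least $W$ from all change-points.*
2. *Each point of $\widetilde{\mathcal D}$ is at distance less than $5W$ from a change-point, and no change-point has two such points. Every $T_j$ with $\xi_j>2\tau$ has one, denoted $\hat T_j$. In particular, $|\widetilde{\mathcal D}|=D$ if $\xi_{\min}>2\tau$.*
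3. *If all non-zero weights at node $a$ exceed $\tau$ in absolute value, the estimated neighborhoods are exact.*

The proof applies Lemma 1 to nested intervals, so that the left side absorbs the boundary term.

For the sharp result, let $I_j^-$ and $I_j^+$ be the values of $\mathbb E[\operatorname{sech}^2(x_i^\top\omega_i)(x_i^\top\delta_j)^2]$ at $i=T_j-1$ and $i=T_j$. They are the conditional Fisher informations along the jump, and $I_j^\pm\ge c\xi_j^2$ by Lemma 2 in the Appendix. Set $\Lambda_j(m)=I_j^+m$ for $m\ge0$ and $\Lambda_j(m)=I_j^-m$ for $m<0$. Finally, let
$$Q=s\log(2p),\qquad\gamma_j=\kappa+\frac{W\varepsilon}{w\,\xi_j}.$$

**Theorem 2 (Optimal localization).** *Assume (H1–H3), $\xi_j>2\tau$ and $Q\gamma_j\le c_1$.*

*(a) For every $z>0$,*
$$\mathbb P\big(\mathcal A\cap\{|\Lambda_j(\hat T_j-T_j)|>C(1+z)\}\big)\le4e^{-z}.$$
*Hence, if the hypotheses hold for all $j$, then with probability at least $1-2\alpha$,*
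$$|\widetilde{\mathcal D}|=D\quad\text{and}\quad|\hat T_j-T_j|\le\frac{C\log(4D/\alpha)}{\xi_j^2}\quad\text{for all }j.$$

*(b) Along any sequence of such problems with $M$ fixed, $\alpha\to0$, $Q\gamma_j\to0$ and $\|\delta_j\|_1\to0$,*
$$\Lambda_j(\hat T_j-T_j)\ \Rightarrow\ \operatorname*{argmax}_{t\in\mathbb R}\{\mathbb B(t)-|t|/2\},$$
*where $\mathbb B$ is a two-sided standard Brownian motion.*

The idea is that near $T_j$ the fitted path has almost minimal length. Strict convexity of the Euclidean norm then aligns most of its increments with $\delta_j$. Moving one such increment in time cannot raise the fused penalty, and this reduces the problem to a scalar random walk.

The limit in (b) is the classical one for likelihood estimation with known parameters (Yao, 1987). Since $\hat T_j\in\widehat{\mathcal D}$, part (a) also sharpens Proposition 1 of Le Bars et al., with no bound on $|\widehat{\mathcal D}|$.

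**Corollary 1.** *Fix $p$ and $M$. Assume (H1), $\liminf\Delta/n>0$ and $n\xi_{\min}^2/\log n\to\infty$. Run TVI-FL with*
$$\lambda_1=K\sqrt{n\log n},\qquad\lambda_2=K^2\sqrt{\log n/n},$$
*and prune with $d=p$, $W=\lceil w\rceil$ and $\tau=K\varepsilon$. For every sufficiently large constant $K$, $\mathbb P(|\widetilde{\mathcal D}|=D)\to1$ and $\max_j\xi_j^2|\hat T_j-T_j|=O_P(1)$.*

*Proof.* Take $\alpha=1/n$. Then $w=n/(K\sqrt p)$, $\kappa=O(K^{-3})$ and $\varepsilon=o(\xi_{\min})$, so Theorem 2 applies for large $n$. ∎

Condition (iii) of Le Bars et al. implies this signal condition, and it forces their error bound to be of larger order than $\log n/\xi_{\min}^2$.

For growing $p$, we use the identity $w=2^{16}\sqrt{sd}\,L/(\kappa\varepsilon^2)$. Take $\tau=C_0\varepsilon$ and the smallest $W$ allowed by (H3). Let $H=1$ for the plain norm and $H=\log(2Q\xi_{\max}/\xi_{\min})$ for the mixed norm. Choose $(\kappa,\varepsilon)=(1,c\xi_{\min})$ for Theorem 1, and $(\kappa,\varepsilon)=(c/Q,\,c\xi_{\min}/(QH))$ for Theorem 2. All hypotheses then hold once $\Delta\xi_{\min}^2$ exceeds a constant times the following.

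| Norm | Exact number (Theorem 1) | Optimal rate (Theorem 2) |
|---|---|---|
| Plain | $\sqrt{pd}\,L$ | $\sqrt{pd}\,L\,Q^3$ |
| Mixed | $dL\log(2\xi_{\max}/\xi_{\min})$ | $dL\,(QH)^3$ |

The last row involves $p$ only through logarithms. The next result shows that the original tuning $\lambda_1\asymp\lambda_2=O(\sqrt{\log n/n})$ had to be abandoned. Lin et al. (2017) raised a similar concern about small penalties in the scalar case.

**Proposition 1.** *Assume (H1) and $n\ge2$. If $2\lambda_1+\lambda_2<1$, then TVI-FL has $|\widehat{\mathcal D}|\ge c'n$ with probability at least $1-e^{-c'n}$, where $c'>0$ depends only on $p$ and $M$.*

**Proposition 2 (Lower bounds).**

*(a) Let $0<\xi\le M$. Suppose an empty graph acquires one edge of weight $\xi$, either at time $T$ or at time $T+m$. Under one of these two models, any estimator errs by at least $m/2$ with probability at least $\frac14e^{-m\xi^2/2}$.*

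*(b) Let $0<\xi\le M/\sqrt d$, $1\le m\le n/2$ and $K=\lfloor(p-1)/d\rfloor$, and suppose $m\xi^2\le d\log(K/(10d))$. Consider the models satisfying (H1) with $D=0$, or with $D=1$, $\Delta=m$ and $\xi_1=\xi$. No estimator of $D$ is correct with probability $0.6$ under all of them.*

Thus the tail in Theorem 2(a) is minimax optimal. The counting threshold of the mixed norm is optimal for comparable jumps of size at most $M/\sqrt d$, when $d\le p^{1/3}$ and $n/\alpha$ is polynomial in $p$.

Between the two columns of the table, we do not prove the optimal rate for the median jump. There it can be recovered by a local refit on held-out data, as in Wang et al. (2021). This also lets each change be seen at its best node.

**Proposition 3.** *Let $\bar\xi_j$ be the maximum of $\xi_j$ over all nodes. Assume (H1), $\xi\le\bar\xi_j\le\xi'$ for all $j$, and $\Delta\xi^2\ge CdL\log(2\xi'/\xi)$. The mixed program on the odd timestamps, followed by one scan of the even ones, returns with probability at least $1-2\alpha$ exactly $D$ points, with errors at most $C\log(4D/\alpha)/\bar\xi_j^2$.*

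## 5. Conclusion and Future work

Once retuned and pruned, TVI-FL counts the changes, recovers the graphs and locates the changes at the minimax rate. Our constants are not optimized, and the tuning uses bounds on $M$, $d$ and $\Delta$. Two questions remain open: whether the factor $Q^3$ can be removed without a refit, and whether $\sqrt{pd}$ is the true threshold for the plain norm.

# Appendix: Technical proofs

## Main results

The proofs use Lemmas 2 and 3, given at the end. They also use Ville's inequality: a non-negative supermartingale started at $1$ ever reaches $e^z$ with probability at most $e^{-z}$.

### Proof of Lemma 1

Let $\mathcal A$, $\Gamma$, $G$ and $\mu$ be as in Lemma 3. Comparing $\hat\beta$ with $0$ and using $\ell_i\ge0$ gives $\lambda_2\sum_i\|\hat\beta_i\|_1\le n$. Also $\lambda_2\sum_i\|\omega_i\|_1\le n$. Since $\mu\le n\lambda_2$,
$$\Gamma(h\mathbf 1_J)\le(\lambda_2+2\mu)\sum_i\|h_i\|_1\le6n^2.$$
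So Lemma 3 applies to $h\mathbf 1_J$. As $\mu\|v\|_1\le\kappa\lambda_1N(v)$, it gives
$$4|G(h\mathbf 1_J)|\le\lambda_2\sum_{i\in J}\|h_i\|_1+\kappa\lambda_1\{V_J(h)+B_J\}+1.$$

Next compare $\hat\beta$ with the path equal to $\omega$ on $J$ and to $\hat\beta$ elsewhere. The replacement raises the fused penalty at the two ends of $J$ by at most $\lambda_1B_J$. Sparsity gives $\|\hat\beta_i\|_1-\|\omega_i\|_1\ge\|h_i\|_1-2\sqrt d\|h_i\|_2$. Therefore
$$\sum_{i\in J}\Big\{R_i(h_i)+\tfrac34\lambda_2\|h_i\|_1-2\varepsilon\|h_i\|_2\Big\}+\lambda_1\Big\{V_J(\hat\beta)-V_J(\omega)-\tfrac\kappa4V_J(h)\Big\}\le\tfrac54\lambda_1B_J+\tfrac14.$$
For $c_0$ small, Lemma 2 yields $\frac12R_i(b)\ge3\varepsilon\|b\|_2-C\varepsilon^2$ for all $b$. Each summand is thus at least $\frac12R_i(h_i)+\frac34\varepsilon N(h_i)-C\varepsilon^2$. Finally, $\frac14\le w\varepsilon^2$. ∎

### Proof of Theorem 1

Work on $\mathcal A$ and fix a time $i_0$. For integers $t\ge0$, let $J_t=[i_0-t,i_0+t]\cap[1,n]$ and define the non-decreasing function
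$$E(t)=\sum_{i\in J_t}\Big\{\tfrac12R_i(h_i)+\tfrac34\varepsilon N(h_i)\Big\}+\tfrac34\lambda_1V_{J_t}(h).$$
Since $V_J(\hat\beta)\ge V_J(h)-V_J(\omega)$, Lemma 1 gives
$$E(t)\le\tfrac54\lambda_1B_{J_t}+6\lambda_1\sum_{j:\,T_j\in J_t}\xi_j+C\varepsilon^2(t+w).\tag{2}$$
Put $t_0=\lfloor w/2\rfloor$. As $|J_{t_0}|\ge w/2$,
$$N(h_{i_0})\le\frac1{|J_{t_0}|}\sum_{i\in J_{t_0}}N(h_i)+V_{J_{t_0}}(h)\le\frac{3E(t_0)}{\lambda_1}.\tag{3}$$
For part 1, it therefore suffices to prove
$$E(t_0)\le Cw\varepsilon^2\quad\text{whenever }|i_0-T_j|\ge W\text{ for }j=1,\dots,D.\tag{4}$$

**Absorbing the boundary term.** This step is a form of the hole-filling argument from elliptic regularity. Let $\vartheta=1-1/(10w)$ and $\bar E=\sum_{t\ge0}(1-\vartheta)\vartheta^tE(t)$. Then
$$\bar E\ge\tfrac34\varepsilon\sum_i\vartheta^{|i-i_0|}N(h_i).$$
We have $B_{J_t}\le2\sum_{|i-i_0|=t}N(h_i)$. The same weighted average of $\frac54\lambda_1B_{J_t}$ is therefore at most $\frac14\varepsilon\sum_i\vartheta^{|i-i_0|}N(h_i)\le\bar E/3$. Moreover $\bar E\ge\vartheta^{t_0}E(t_0)\ge E(t_0)/2$. Averaging (2) gives, for every $i_0$,
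$$E(t_0)\le Cw\varepsilon^2+C\lambda_1\sum_{j=1}^D\xi_je^{-|T_j-i_0|/(10w)}.\tag{5}$$

**The mixed norm.** The change-points are at least $10w$ apart. For $i_0$ as in (4), the sum in (5) is thus at most $4\xi_{\max}e^{-W/(10w)}\le4\varepsilon$. This proves (4).

**The plain norm.** Since $\xi_j\le2M$, (3) and (5) give $\|h_i\|_2\le C$ for all $i$. Lemma 2 then gives $R_i(h_i)\ge c\|h_i\|_2^2$, so $B_{J_t}^2\le C\{E(t)-E(t-1)\}$ for $t\ge1$. For $i_0$ as in (4) and $1\le t<w$, the interval $J_t$ contains no change-point, and (2) becomes
$$E(t)\le C_1\lambda_1\sqrt{E(t)-E(t-1)}+C_1w\varepsilon^2.$$
Suppose $E(t_0)>2C_1w\varepsilon^2$, since otherwise (4) holds. Then for $t_0<t<w$,
$$\frac1{E(t-1)}-\frac1{E(t)}\ge\frac{E(t)-E(t-1)}{E(t)^2}\ge\frac1{4C_1^2\lambda_1^2}.$$
There are at least $w/4$ such $t$. Summing gives $E(t_0)\le16C_1^2\lambda_1^2/w=16C_1^2w\varepsilon^2$. This proves (4), hence part 1, and fixes $C_0$.

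**Pruning.** By part 1, a time at distance at least $2W$ from all change-points is not flagged, while $T_j$ is flagged if $\xi_j>2\tau$. Flagged times near the same change-point are less than $4W$ apart. Those near different change-points are more than $6W$ apart. Each group therefore belongs to its own change-point $T_j$, and its window satisfies
$$T_j-5W<l<T_j-W,\qquad T_j+W<r<T_j+5W,\qquad N(h_l),N(h_r)\le C_0\varepsilon/2.\tag{6}$$
Parts 2 and 3 follow. ∎

### Proof of Theorem 2

We drop the index $j$. The first two steps are deterministic on $\mathcal A$. Let $J=[l,r]$ be the window in (6); sums over $k$ run over $(l,r]$. Taking $c_1\le1$, we have $\gamma\le1$. Also $\varepsilon\le\gamma\xi$.

**The path is almost straight.** Apply Lemma 1 with $V_J(\omega)=N(\delta)$, $V_J(h)\le V_J(\hat\beta)+N(\delta)$ and (6). This gives
$$(1-\kappa/4)\{V_J(\hat\beta)-N(\delta)\}\le\tfrac\kappa2N(\delta)+C\varepsilon W/w,$$
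so $\sum_kN(v_k)\le N(\delta)+C\gamma\xi$.

Let $u=\delta/\xi$. Put $g=u$ for the plain norm and $g=u+\operatorname{sign}(\delta)/\sqrt d$ for the mixed norm. Then $g^\top\delta=N(\delta)$ and $|g^\top v|\le N(v)$ for all $v$. Since $\sum_kv_k=\delta+h_r-h_l$, we obtain $\sum_k\{N(v_k)-g^\top v_k\}\le C\gamma\xi$. With $\mathcal S$ the support of $\delta$, it follows that
$$\sum_k(\|v_k\|_2-u^\top v_k)\le C\gamma\xi,\quad\text{and, for the mixed norm,}\quad\sum_k\|(v_k)_{\mathcal S^c}\|_1\le C\sqrt d\,\gamma\xi.\tag{7}$$

Let $A=\sum_k\|v_k\|_2$, $\pi_k=\|v_k\|_2/A$ and $e_k=v_k-\pi_k\delta$. By (6) and (7), $|A-\xi|\le C\gamma\xi$. The identity $\big\|v-\|v\|_2u\big\|_2^2=2\|v\|_2(\|v\|_2-u^\top v)$ and Cauchy–Schwarz give
$$\sum_k\|e_k\|_2\le\sqrt{CA\gamma\xi}+|A-\xi|\le C\sqrt\gamma\,\xi.$$
To pass to the $\ell_1$-norm, use $\|\cdot\|_1\le\sqrt p\|\cdot\|_2$ in the plain case. In the mixed case, use $|\mathcal S|\le2d$ and the second bound in (7). In both cases,
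$$\|h_l\|_1+\|h_r\|_1+\sum_k\|e_k\|_1\le\zeta:=C\sqrt{s\gamma}\,\xi.\tag{8}$$

**Moving one jump.** Take $\eta\in(0,1/8]$ such that $\rho:=\eta^{-3/2}\sqrt{Q\gamma}\le1$. Let $\Pi_k=\sum_{k\le k'\le r}\pi_{k'}$, so that $\Pi_{\hat T}\ge1/2$. The indices $k\ge\hat T$ with $\Pi_k\ge\frac12-\eta$ carry $\pi$-mass at least $\eta$. By (8), one of them, $k^+$, has $\pi_{k^+}>0$ and
$$\|v-\delta\|_1\le\zeta/\eta,\qquad\text{where }v=v_{k^+}/\pi_{k^+}.$$

Given $l<k<k^+$, add $tv$ to $\hat\beta_i$ for $k\le i<k^+$, with $0<t\le\pi_{k^+}$. The norm of the jump at $k^+$ falls by exactly $tN(v)$, and that of the jump at $k$ rises by at most $tN(v)$. Optimality and $t\downarrow0$ give
$$0\le\sum_{k\le i<k^+}\big(\tanh(x_i^\top\hat\beta_i)-y_i\big)x_i^\top v+(k^+-k)\lambda_2\|v\|_1.\tag{9}$$

Write $q_i=x_i^\top\delta$ and $\nu_i=y_i-\tanh(x_i^\top\omega_i)$. Let $\chi_i=1$ for $i<T$ and $\chi_i=-1$ otherwise. For $l<i<k^+$, summing the increments from $i$ to $r$ and using (8) gives
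$$\|h_i-t_i\delta\|_1\le\zeta,\qquad t_i:=\mathbf 1_{i<T}-\Pi_{i+1}\le\chi_i/2+\eta,\qquad|t_i|\le1.$$
Since $\|x_i\|_\infty=1$,
$$(x_i^\top h_i)(x_i^\top v)\le t_iq_i^2+2\zeta|q_i|/\eta+\zeta^2/\eta\le(\chi_i/2+2\eta)q_i^2+2\zeta^2/\eta^3.$$

By the mean value theorem, $\tanh(x_i^\top\hat\beta_i)-y_i=\varphi_ix_i^\top h_i-\nu_i$. Here $\varphi_i$ is the value of $\operatorname{sech}^2$ at a point within $\|\delta\|_1+\zeta\le C$ of $x_i^\top\omega_i$, so $4c_2\le\varphi_i\le1$ for a constant $c_2$. The error terms satisfy
$$\zeta^2/\eta^3\le C\rho\xi^2,\qquad\zeta/\eta\le C\rho\xi/\sqrt{\log2p},\qquad\lambda_2\|v\|_1\le\varepsilon(\sqrt2\,\xi+\zeta/\eta)\le C\rho\xi^2.$$
Substituting in (9), we get for all $l<k\le k^+$
$$0\le\sum_{k\le i<k^+}\Big\{\big(\tfrac{\chi_i}2+2\eta\big)\varphi_iq_i^2-\nu_iq_i\Big\}+C\rho\Big\{(k^+-k)\xi^2+\frac{\xi}{\sqrt{\log2p}}\Big\|\sum_{k\le i<k^+}\nu_ix_i\Big\|_\infty\Big\}.\tag{10}$$

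**The tail bound.** Given $x_i$, the variable $\nu_i$ is centered with range $2$, so $\mathbb E[e^{t\nu_i}\mid x_i]\le e^{t^2/2}$. Apply Ville's inequality to each coordinate and sign, with $t=\xi\sqrt{\log2p}$. With probability at least $1-e^{-z}$, for all $m\le\Delta$,
$$\frac{\xi}{\sqrt{\log2p}}\Big\|\sum_{T\le i<T+m}\nu_ix_i\Big\|_\infty\le m\xi^2+1+z.\tag{11}$$
Let $Y_i=c_2q_i^2+\nu_iq_i$. For $T\le i<T+\Delta$ we have $|q_i|\le2M$ and $\mathbb Eq_i^2\ge I^+$, hence
$$\mathbb Ee^{-c_2Y_i}\le\mathbb Ee^{-c_2^2q_i^2/2}\le e^{-cI^+}.$$
By Ville's inequality again, with probability at least $1-e^{-z}$, for all $m\le\Delta$,
$$c_2\sum_{T\le i<T+m}Y_i\ge cmI^+-z.\tag{12}$$

Suppose $m=k^+-T>0$, and note that $m\le\Delta$ by (6). Take $k=T$ in (10). The summands in its first sum are at most $-Y_i$, so (11) and (12) give
$$cmI^+-z\le C\rho(m\xi^2+1+z).$$
As $\xi^2\le CI^+$, there is a constant $\rho_0\le1$ such that $\rho\le\rho_0$ implies
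$$\mathbb P\big(\mathcal A\cap\{\Lambda(k^+-T)>C(1+z)\}\big)\le2e^{-z}.\tag{13}$$
With $\eta=1/8$ and $c_1$ small, we have $\rho\le\rho_0$. Since $\hat T\le k^+$, this bounds the right tail.

The program is invariant under time reversal, and $\hat T$ also satisfies $\sum_{k\le\hat T}\pi_k\ge1/2$. The reversed argument therefore bounds the left tail. A union bound over $j$ completes (a).

**The limit law.** Let $\eta\to0$ so slowly that $\rho\to0$. Define a two-sided walk by $S(T)=0$ and
$$S(i+1)-S(i)=\tfrac12\chi_i\operatorname{sech}^2(x_i^\top\omega_i)q_i^2-\nu_iq_i.$$
On each of the two segments adjacent to $T$, the increments are i.i.d. and bounded by $C\|\delta\|_1\to0$. Their mean is $\chi_iI^\pm/2$ and their variance is $I^\pm(1+o(1))$. Moreover $I^\pm\to0$ and $WI^\pm\ge cw\xi^2\ge c\gamma^{-2}\to\infty$. Index $S(k)$ by $t=\Lambda(k-T)$. By Donsker's theorem for triangular arrays, the interpolated walk converges in law, uniformly on compact sets, to $Z(t)=\mathbb B(t)-|t|/2$.

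Fix $K>0$ and consider the range $|\Lambda(i-T)|\le K$, which eventually lies inside the window. There $\sum q_i^2=O_P(1)$, and $\varphi_i-\operatorname{sech}^2(x_i^\top\omega_i)\to0$ uniformly. The last brace in (10) is $O_P(1)$ uniformly, by (11) and its mirror image. Thus (10) gives $S(k)\le S(k^+)+o_P(1)$, uniformly over $k\le k^+$ with both indices in this range.

Let $|t|<K$. If $\Lambda(\hat T-T)>t$ and $\Lambda(k^+-T)\le K$, the maximum of the walk over $[t,K]$ is therefore at least its maximum over $[-K,t]$, up to $o_P(1)$. By (13) and the portmanteau theorem,
$$\limsup\mathbb P\big(\Lambda(\hat T-T)>t\big)\le\mathbb P\Big(\max_{[t,K]}Z\ge\max_{[-K,t]}Z\Big)+Ce^{-cK}.$$
The process $Z$ tends to $-\infty$ in both directions, and it has an almost surely unique maximizer $\Upsilon$, whose law is continuous (Yao, 1987). As $K\to\infty$, the right side tends to $\mathbb P(\Upsilon\ge t)$. Time reversal gives $\limsup\mathbb P(\Lambda(\hat T-T)<t)\le\mathbb P(\Upsilon\le t)$, and (b) follows. ∎

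### Proof of Proposition 1

Optimality in one coordinate of $\beta_i$ gives $|\tanh(x_i^\top\hat\beta_i)-y_i|\le2\lambda_1+\lambda_2<1$. Hence $y_ix_i^\top\hat\beta_i>0$ for every $i$. So $2i\in\widehat{\mathcal D}$ whenever $x_{2i}=x_{2i-1}$ and $y_{2i}\ne y_{2i-1}$. These $\lfloor n/2\rfloor$ events are independent. Each has probability at least $2^{-p}e^{-pM}$, because every configuration does. Hoeffding's inequality concludes. ∎

### Proof of Proposition 2

(a) The Kullback–Leibler divergence of the model with the later change from the other is $m\log\cosh\xi\le m\xi^2/2$. Apply the Bretagnolle–Huber inequality $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ to the event $F$ that the estimate is at most $T+m/2$.

(b) We use the standard second-moment method. Under the null, the graph is always empty. For the alternative, take $d$ disjoint groups of $K$ nodes other than $a$, and draw one node uniformly from each. During the last $m$ timestamps, join $a$ to these nodes with weight $\xi/\sqrt d$.

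Given the chosen set $\mathcal S$, each of those observations has likelihood ratio $\prod_{b\in\mathcal S}(1+tX_aX_b)$, where $t=\tanh(\xi/\sqrt d)$. For the mixture over $\mathcal S$,
$$1+\chi^2=\Big(1+\frac{(1+t^2)^m-1}K\Big)^d\le\exp\big(de^{m\xi^2/d}/K\big)\le e^{0.1}.$$
The total variation distance is then below $0.17$, so the two success probabilities sum to less than $1.2$. ∎

### Proof of Proposition 3

**The procedure.** The odd timestamps form a piece-wise constant model with spacing at least $\lfloor\Delta/2\rfloor$. Solve the mixed program on them at every node, with $\kappa=1$, $\varepsilon=c_3\xi$ for a small constant $c_3$, $\tau=C_0\varepsilon$ and $W=\lceil10w\log(\xi'/\varepsilon)\rceil$. Flag a time if some node flags it, and form the windows as before.

In each window, select the node maximizing $\|\hat\beta_r-\hat\beta_l\|_2$. Let $b_-$ and $b_+$ be the averages of its path over the indices within $\lfloor w/2\rfloor$ of $l$ and of $r$. Put $f_i^\pm=\tanh(x_i^\top b_\pm)$. In the original time scale, return a $k$ in the window minimizing
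$$\sum_{i<k}(y_i-f_i^-)^2+\sum_{i\ge k}(y_i-f_i^+)^2,$$
where $i$ runs over the even timestamps of the window.

**The analysis.** With probability at least $1-\alpha$, the event $\mathcal A$ holds at all nodes. Condition on odd data for which it does. The pruning argument of Theorem 1 gives exactly one window per change-point, satisfying (6) at all nodes. The selected node has a jump of size at least $\bar\xi_j-2\tau\ge\bar\xi_j/2$. By (4) and convexity, $b_\pm$ is within $C\varepsilon$ of the true parameter on its side and has excess risk at most $C\varepsilon^2$ there.

For an even $i\ge T_j$ in the window, let $f_i=\tanh(x_i^\top\omega_i)$ and $A_\pm=\mathbb E(f_i-f_i^\pm)^2$. For $c_3$ small, Lemma 2 gives $A_-\ge c\bar\xi_j^2$ and $A_+\le C\varepsilon^2\le A_-/2$. The variable $Z_i=(y_i-f_i^-)^2-(y_i-f_i^+)^2$ satisfies
$$|Z_i|\le4,\qquad\mathbb EZ_i=A_--A_+\ge A_-/2,\qquad\mathbb EZ_i^2\le32(A_-+A_+)\le48A_-.$$
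Using $e^{-t}\le1-t+t^2$ for $|t|\le1$, we get $\mathbb Ee^{-Z_i/192}\le e^{-A_-/768}$.

An output $k\ge T_j+m$ requires a non-positive partial sum of the $Z_i$ with at least $\lfloor m/2\rfloor$ terms. By Ville's inequality, this has probability at most $e^{-\lfloor m/2\rfloor A_-/768}$. The left side is symmetric. Since $\bar\xi_j\le2M$, a union bound over $j$ gives the claim. ∎

## Supplementary Lemmas

The first lemma replaces the eigenvalue assumption. Related anti-concentration bounds appear in Dagan et al. (2021) and Chang (2024). The second-moment computation follows Chatterjee (2007).

**Lemma 2.** *Under (H1), for all $i$ and $b\in\mathbb R^{p-1}$, $\mathbb P(|x_i^\top b|\ge c\|b\|_2)\ge c$. Moreover $R_i(b)\ge c\min(\|b\|_2^2,\|b\|_2)$, and*
$$c\min(\|b\|_2^2,1)\le\mathbb E\big[\tanh(x_i^\top(\omega_i+b))-\tanh(x_i^\top\omega_i)\big]^2\le2R_i(b).$$

*Proof.* Write $X=X^{(i)}$ and $\Omega=\Omega^{(i)}$. Let $Z=u^\top X$ for a unit vector $u\in\mathbb R^p$. Put $m_k=\tanh((\Omega X)_k)$, and let $\partial_kf$ be half the difference between the values of $f$ at $X_k=1$ and $X_k=-1$. Conditioning on the other coordinates gives
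$$\mathbb E[(X_k-m_k)f(X)]=\mathbb E[(1-m_k^2)\partial_kf].\tag{14}$$
Let $Y=\sum_ku_k(X_k-m_k)$. Since $|\partial_km_{k'}|\le|\Omega_{kk'}|$, (14) with $f=Y$ gives
$$\mathbb EY^2\le1+\sum_{k,k'}|u_ku_{k'}\Omega_{kk'}|\le1+M.$$

Set $t=\operatorname{sech}^2(M)/(2\sqrt{1+M})$ and let $\psi$ be the projection onto $[-t,t]$. Suppose first that $\|u\|_\infty\le t/4$. Then $u_k\partial_k\psi(Z)$ is always non-negative, and it equals $u_k^2$ when $|Z|\le t/2$. By (14),
$$t\sqrt{1+M}\ge\mathbb E[Y\psi(Z)]\ge\operatorname{sech}^2(M)\,\mathbb P(|Z|\le t/2),$$
so $\mathbb P(|Z|>t/2)\ge1/2$. Suppose instead that $|u_k|>t/4$ for some $k$. Given the other coordinates, one value of $X_k$ makes $|Z|>t/4$, and that value has conditional probability at least $(1-\tanh M)/2$. This proves the first claim.

For the others, put $\theta=x_i^\top\omega_i\in[-M,M]$ and $\phi(t)=\tanh(\theta+t)-\tanh\theta$. Then $R_i(b)=\mathbb E\int_0^{x_i^\top b}\phi$. The function $\phi(t)$ has the sign of $t$, and $|\phi(t)|\ge\operatorname{sech}^2(M+1)\min(|t|,1)$. With the first claim, this gives both lower bounds. Since $0\le\phi'\le1$, we also have $\int_0^t\phi\ge\int_0^t\phi\phi'=\phi(t)^2/2$, which gives the upper bound. ∎

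The second lemma adapts the contraction method of van de Geer (2008) to paths. Let $\mu=2^{16}L/\lambda_2=\kappa\lambda_1/\sqrt s$. By (H2–H3), $\mu\le w\lambda_2\le n\lambda_2$. For a path $b=(b_1,\dots,b_n)$, define
$$\Gamma(b)=\lambda_2\sum_{i=1}^n\|b_i\|_1+\mu\sum_{k=2}^n\|b_k-b_{k-1}\|_1,\qquad G(b)=\sum_{i=1}^n\{\ell_i(\omega_i+b_i)-\ell_i(\omega_i)-R_i(b_i)\}.$$

**Lemma 3.** *Under (H1–H3), let $\mathcal A$ be the event that $|G(b)|\le(\Gamma(b)+1)/4$ for all $b$ with $\Gamma(b)\le6n^2$. Then $\mathbb P(\mathcal A)\ge1-\alpha/p$.*

*Proof.* Let $\sigma_i$ be independent random signs, independent of the data. Put
$$U=\max_{k,J}|J|^{-1/2}\Big|\sum_{i\in J}\sigma_ix_{ik}\Big|,$$
the maximum being over coordinates $k$ and intervals $J$. Each normalized sum is 1-sub-Gaussian, so $\mathbb Ee^{U^2/4}\le\sqrt2\,pn^2$.

Consider the indicator of an interval $J$ in one coordinate. Its $\Gamma$-value is at least $\lambda_2|J|+\mu$ if $J\ne[1,n]$, and it equals $\lambda_2n\ge\mu$ otherwise. In either case it is at least $\sqrt{\mu\lambda_2|J|}=256\sqrt{L|J|}$. Decomposing the positive and negative parts of each coordinate of $b$ into level sets writes $b$ as an integral of such signed indicators, and $\Gamma$ is additive along this decomposition. Hence
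$$\Big|\sum_i\sigma_ix_i^\top b_i\Big|\le\frac{\Gamma(b)\,U}{256\sqrt L}.$$

We use the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12). For $\Phi$ convex and increasing, 1-Lipschitz maps $\phi_i$ vanishing at $0$, and a bounded set $\mathcal T\subset\mathbb R^n$, it states that
$$\mathbb E\Phi\Big(\tfrac12\sup_{t\in\mathcal T}\Big|\sum_i\sigma_i\phi_i(t_i)\Big|\Big)\le\mathbb E\Phi\Big(\sup_{t\in\mathcal T}\Big|\sum_i\sigma_it_i\Big|\Big).$$
The loss increments are 2-Lipschitz in $x_i^\top b_i$. With $G_t=\sup_{\Gamma(b)\le t}|G(b)|$, symmetrization and contraction therefore give
$$\mathbb E\Phi(G_t)\le\mathbb E\Phi\Big(\frac{8tU}{256\sqrt L}\Big).$$
Take $\Phi(v)=\exp(256Lv^2/t^2)$. The right side is then $\mathbb Ee^{U^2/4}$, and Markov's inequality yields $\mathbb P(G_t>t/8)\le\sqrt2\,pn^2e^{-4L}$.

Apply this to $t=1,2,4,\dots$ up to $12n^2$. As $n\ge10$, there are at most $n^2$ such values, so the total failure probability is at most $\sqrt2\,pn^4e^{-4L}\le\alpha/p$. Outside this event, the smallest such $t\ge\Gamma(b)$ gives $|G(b)|\le t/8\le(\Gamma(b)+1)/4$. ∎
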